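# ON A NEARLY LINEAR TIME MIRROR DESCENT SCHEME FOR MICHELL'S PROBLEM OF TRUSS TOPOLOGY DESIGN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Truss topology design asks for the lightest system of straight bars that carries given forces. Michell posed the problem in 1904 [1], with no restriction on the number or the positions of the joints. Since [2] it has been treated in two stages: one fixes a finite *ground structure* of candidate bars, and then solves a convex program for their cross sections. These programs are very large, and they have driven work on semidefinite programming [3], column generation [4] and subgradient methods [5]. In particular, Stonyakin, Alkousa and Titov [6] motivate their mirror descent methods for problems with functional constraints by this application. Their methods switch between steps along the objective and steps along the constraint, an idea of Polyak [7] (see also [8, 9]). They need $O(M_g^2\Theta_0^2/\varepsilon^2)$ iterations, where $M_g$ is the Lipschitz constant of the constraint and $\Theta_0^2$ bounds the prox-function at a solution.

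This estimate is optimal for black-box problems, but for trusses it leaves two gaps. In the usual formulation, $M_g\Theta_0$ grows polynomially as the mesh is refined. Moreover, the error is measured against the best truss in the chosen ground structure, and not against the best truss.

It is known that the infimum over finite trusses equals the value of a continuum problem [10], which also arises as a limit of optimal design problems in elasticity [11]. However, we know of no earlier bound on the size of a ground structure sufficient for a given accuracy with arbitrary point loads. Nor do we know of an approximation algorithm for Michell's problem that is polynomial in the input length. Fast truss solvers such as [12] address the linear equations of a given well-shaped truss, and for general trusses even these equations are as hard as arbitrary linear systems [13].

This paper closes both gaps. Let the dimension $d$ be fixed, and let forces and pinned supports be placed at $n$ points with integer coordinates in $[0,\Phi]$. Put $\Lambda=\ln(4\Phi/\varepsilon)$, which is of the order of the bit length of a coordinate plus $\ln(1/\varepsilon)$.

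First, we construct a ground structure with $O(n\varepsilon^{-5d/2}\Lambda)$ bars that depends only on the points and on $\varepsilon$. Every truss in $\mathbb R^d$ can be imitated in it with loss $1+\varepsilon$, for all loads at once (Theorem 1).

Second, we express equilibrium as one functional constraint for which $M_g\Theta_0$ is polylogarithmic. This gives the main result (Theorem 2):

> **A truss in exact equilibrium, with volume at most $1+\varepsilon$ times the infimum over all trusses in $\mathbb R^d$, can be found deterministically in $O(\varepsilon^{-2}\Lambda^6)$ mirror descent iterations and total time $O(n\,\varepsilon^{-5d/2-2}\Lambda^8)$.**

The result covers several load cases, and it extends to trusses confined to a cube (Theorem 3).

Third, we exhibit loads for which every $(1+\varepsilon)$-optimal truss has $\Omega\big(n\ln\Phi/\sqrt{\varepsilon+1/\ln\Phi}\big)$ bars (Theorem 4). Thus, for fixed $\varepsilon$, our ground structure has optimal size and the running time is optimal up to logarithms. Polynomial dependence on $1/\varepsilon$ is unavoidable.

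The closest earlier work concerns geometric transportation. The plan of combining a sparse multiscale graph with an $\ell_1$ preconditioner and a first-order method comes from Sherman [14] and from Khesin, Nikolov and Paramonov [15]; see also [16]. Our preconditioner is a relative of the embedding in [17] and of the multilevel preconditioner in [18].

Trusses raise difficulties that transportation does not. Joints away from the input points are essential, and a bar cannot be rerouted along a bent path. Dual fields have bounded symmetric gradient but no uniform Lipschitz bound. Supports may be almost unable to absorb a moment. One consequence is that the dependence on $\ln\Phi$, which can be removed for transportation [16], is necessary here.

Section 2 states the problem. Section 3 constructs the ground structure, and Section 4 constructs the functional constraint. Section 5 describes the method and estimates its rate. Section 6 contains the example that gives the lower bound.

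## 2. Problem statement and basic notions

Fix the dimension $d\ge2$ and the number $k\ge1$ of load cases. The letter $C$ and the notation $O(\cdot)$ refer to constants depending only on $d$ and $k$. Running time counts operations on real numbers, including square roots and exponentials. We write $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors.

A *load* is a finitely supported map $b:\mathbb R^d\to\mathbb R^d$, and $a\delta_x$ denotes the force $a$ applied at $x$. For a vector field $u$ put $\langle b,u\rangle=\sum_x\langle b(x),u(x)\rangle$. A *rigid motion* is an affine map with skew-symmetric linear part. A load is *balanced* if it is orthogonal to all rigid motions. Equivalently, its resultant $\sum_x b(x)$ and its moment
$$\mu(b)=\sum_x\big(b(x)x^T-x\,b(x)^T\big)$$
both vanish. A *bar* $s=[x,y]$ has length $\ell_s=|y-x|>0$ and defines the balanced load $b_s=\frac{y-x}{\ell_s}(\delta_y-\delta_x)$.

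The input consists of a set $P\subset\{0,\dots,\Phi\}^d$ of $n$ *terminals*, a possibly empty set $S\subset P$ of *supports*, and loads $F^1,\dots,F^k$ supported on $P$. A *truss* is a finite family of bars with axial forces $q_s\in\mathbb R^k$. As usual, bars may cross without forming a joint. The truss *carries* the loads if
$$\sum_s q_s^i\,b_s-F^i\quad\text{is supported on }S,\qquad i=1,\dots,k. \tag{2.1}$$

Let $c$ be a norm on $\mathbb R^k$ with $|\cdot|_\infty\le c\le|\cdot|_1$, whose value and subgradient are computable in constant time. We study
$$V^*=\inf\Big\{\sum_s\ell_s\,c(q_s):\ \text{the truss carries }F^1,\dots,F^k\Big\}, \tag{2.2}$$
and call the sum the *volume*. For $k=1$ this is Michell's problem. For $c=|\cdot|_\infty$ it is design under a stress bound in each load case. For $c=|\cdot|_2$, the number $(V^*)^2$ is the least product of material volume and total compliance.

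The *strain* of a Lipschitz field $v$ is $Dv=\frac12(\nabla v+\nabla v^T)$, measured in the operator norm. If $|Dv|\le\beta$ almost everywhere on a convex body, then integration along segments and continuity give
$$|\langle v(y)-v(x),\,y-x\rangle|\le\beta|y-x|^2 \tag{2.3}$$
for all its points $x,y$. We use the following elementary inequality of Korn type.

**Lemma 1.** *Let $X$ be a subset of an axis-parallel cube of side $\ell$ that contains the vertices of the cube. Let $v:X\to\mathbb R^d$ satisfy (2.3) on $X$. Then there is a rigid motion $A$, depending linearly on $v$, such that $|v-A|\le C\beta\ell$ on $X$.*

*Proof.* We may assume that the cube is $[0,1]^d$. Let $U$ be the matrix with columns $v(\mathbf e_i)-v(0)$. Inequality (2.3) gives $|U_{ii}|\le\beta$ and $|U_{ii}+U_{jj}-U_{ij}-U_{ji}|\le2\beta$. Hence the symmetric part of $U$ is $O(\beta)$.

Put $A(x)=v(0)+\frac12(U-U^T)x$ and $w=v-A$. Then $w$ satisfies (2.3), $w(0)=0$, and $|w(\mathbf e_i)|\le C\beta$. For $x\in X$,
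$$w_i(x)=\langle w(x),x\rangle-\langle w(x)-w(\mathbf e_i),x-\mathbf e_i\rangle-\langle w(\mathbf e_i),x-\mathbf e_i\rangle ,$$
and each term is $O(\beta)$. ∎

## 3. A universal ground structure

Let $0<\varepsilon<1$, and let $C_0$ be a sufficiently large constant. Choose a power of two $M$ such that $K=M^2$ lies in $[C_0/\varepsilon,\,4C_0/\varepsilon)$. For $j\ge0$ put
$$r_j=2^j,\qquad \rho_j=r_j/K,\qquad h_j=r_j/K^2 .$$
Let $I=\lceil C_0\ln K\rceil$, and let $J$ be the least integer with $r_J\ge2^{I+1}\sqrt d\,\Phi$. Then $J=O(\Lambda)$.

For $0\le j\le J$, the *nodes of level $j$* are the points of $h_j\mathbb Z^d$ within distance $3r_j$ of $P$. Join two nodes of level $j$ by a bar whenever their difference is $h_j\xi$ with $0<|\xi|_\infty\le M$. Let $G$ be the set of all these bars. The terminals are nodes of level $0$. Each level has $O(nK^{2d})$ nodes, each with $O(M^d)$ bars, so
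$$|G|=O(m),\qquad m:=n\varepsilon^{-5d/2}\Lambda .$$

For $z\in h_j\mathbb Z^d$ let $\varphi_{j,z}(x)=\prod_i(1-|x_i-z_i|/h_j)_+$ be the multilinear hat function. For a field $u$ on the nodes put $\|u\|_G=\max_{e\in G}|\langle b_e,u\rangle|/\ell_e$.

The main step is an extension theorem that loses almost nothing in the strain.

**Lemma 2.** *There is a linear operator $\mathcal E$ from fields on the nodes to Lipschitz fields on $\mathbb R^d$ such that $\mathcal Eu=u$ on $P$ and $|D\mathcal Eu|\le(1+\varepsilon)\|u\|_G$ almost everywhere.*

*Proof.* Every operation below is linear in $u$, so we may assume $\|u\|_G\le1$. The constants in this proof do not depend on $C_0$.

**1) Smoothing on one level.** Let $u_j=\sum_zu(z)\varphi_{j,z}$ be the interpolant on the cells of level $j$ all of whose vertices are nodes of that level. Any two vertices of such a cell are joined by a bar. By Lemma 1, on each cell $u_j$ differs from a rigid motion by a multilinear map of size $O(h_j)$. Hence $|Du_j|\le C$.

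Fix a smooth even probability density supported in the unit ball. Let $v_j$ be the convolution of $u_j$ with this density rescaled to radius $\rho_j$. Then
$$v_j(x)=\sum_{z\in h_j\mathbb Z^d}u(z)\,\psi_j(x-z),\qquad\psi_j\ge0,\qquad\sum_z\psi_j(x-z)=1 .$$
Both interpolation and convolution reproduce affine maps.

Let $\operatorname{dist}(x,P)\le2r_j$. Take a cube $Q$ of side $O(\rho_j)$ that is a union of cells of level $j$ and contains the ball of radius $10\rho_j$ about $x$. Since $K$ is large, all points of $h_j\mathbb Z^d$ in $Q$ are nodes of level $j$. Lemma 1 gives a rigid motion $A$ with $|u_j-A|\le C\rho_j$ on $Q$. Therefore, within distance $\rho_j$ of $x$,
$$|v_j-A|\le C\rho_j,\qquad|\nabla^3v_j|\le C\rho_j^{-2}. \tag{3.1}$$

If $j<J$, the nodes that determine $v_{j+1}(x)$ are also nodes of level $j$ in $Q$. So $|v_{j+1}(x)-A(x)|\le C\rho_j$ as well. Using this, and (3.1) with $j=0$, we obtain
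$$|v_j(x)-v_{j+1}(x)|\le C\rho_j,\qquad|v_0(p)-u(p)|\le C\rho_0\quad(p\in P). \tag{3.2}$$

**2) The sharp strain bound.** Let $x$ be as above, and let $w=h_j\xi$ with $\xi\in\mathbb Z^d$ and $0<|\xi|_\infty\le M$. Translation invariance of the lattice gives
$$v_j(x+w/2)-v_j(x-w/2)=\sum_z\big(u(z+w)-u(z)\big)\,\psi_j(x-w/2-z).$$
Every segment $[z,z+w]$ occurring here is a bar of $G$. Thus the inner product of the left side with $w$ is at most $|w|^2$ in absolute value.

By (3.1), the left side equals $\nabla v_j(x)w+O(|w|^3\rho_j^{-2})$. Since $|w|^2\le d\rho_j^2/K$, we get
$$|\langle Dv_j(x)w,w\rangle|\le(1+C/K)|w|^2 .$$

Let $\tau$ be an eigenvector of $Dv_j(x)$ for an eigenvalue of largest modulus. Rounding $M\tau/|\tau|_\infty$ gives an admissible $\xi$ at an angle $\vartheta=O(1/M)$ from $\tau$. For this $\xi$,
$$|\langle Dv_j(x)w,w\rangle|\ge|Dv_j(x)|(\cos^2\vartheta-\sin^2\vartheta)|w|^2 .$$
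Since $M^2=K$, it follows that
$$|Dv_j(x)|\le1+C/K. \tag{3.3}$$

**3) Gluing the levels.** We use a partition of unity of Whitney type. Put $v=v_0$ where $\operatorname{dist}(x,P)\le r_0$. Where $r_j\le\operatorname{dist}(x,P)\le r_{j+1}$ and $j<J$, put
$$v=\theta v_j+(1-\theta)v_{j+1},\qquad\theta=2-\operatorname{dist}(x,P)/r_j .$$
The field $v$ is continuous and locally Lipschitz. Its strain is a convex combination of $Dv_j$ and $Dv_{j+1}$, plus a term of norm at most $|v_j-v_{j+1}|/r_j$. By (3.2) and (3.3), $|Dv|\le1+C/K$.

Now add to $v$ the field
$$\sum_{p\in P}\big(u(p)-v_0(p)\big)(1-2|x-p|)_+ .$$
Its summands live on disjoint open balls, and by (3.2) their gradients are $O(1/K)$. The resulting field, again denoted by $v$, equals $u$ on $P$. It satisfies $|Dv|\le\beta:=1+C/K$ on $\{\operatorname{dist}(x,P)\le r_J\}$.

**4) Extension to infinity.** This step is a dual form of the hole-filling argument from elliptic regularity. Let $Q_i=[-2^i\Phi,2^i\Phi]^d$ for $0\le i\le I$. By the choice of $J$, the field $v$ is defined on $Q_I$.

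For $1\le i\le I$, let $A_i$ be the rigid motion that Lemma 1 assigns to $v$ on $Q_i$. Let $\eta_i$ take values in $[0,1]$, equal $1$ on $Q_{i-1}$, vanish outside $Q_i$, and have gradient $O(2^{-i}/\Phi)$. The field
$$w_i=A_i+\eta_i(v-A_i)$$
is defined on $\mathbb R^d$. It equals $v$ on $Q_{i-1}$ and is rigid outside $Q_i$. In between, $|Dw_i|\le C_1\beta$ for a constant $C_1\ge1$.

Put $\gamma=1+1/C_1$ and $\lambda_i=\lambda_0\gamma^i$, with $\lambda_0$ chosen so that $\sum_{i=1}^I\lambda_i=1$. Then $\lambda_0\le\gamma^{-I}\le1/K$ for large $C_0$, and
$$\sum_{l=1}^i\lambda_l=(C_1+1)(\lambda_i-\lambda_0).$$

Define $\mathcal Eu=\sum_{i=1}^I\lambda_iw_i$. It equals $v$ on $Q_0\supset P$ and is rigid outside $Q_I$. On $Q_i\setminus Q_{i-1}$,
$$|D\mathcal Eu|\le\beta\Big(1-\sum_{l=1}^i\lambda_l+C_1\lambda_i\Big)\le\beta\big(1+(C_1+1)\lambda_0\big)\le1+C/K .$$
For large $C_0$ this is at most $1+\varepsilon$. ∎

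Let $V_G$ be the value of (2.2) when only bars of $G$ are allowed.

**Theorem 1.** *To every bar $s$ in $\mathbb R^d$ one can assign numbers $\kappa_e(s)$, $e\in G$, with*
$$\sum_{e\in G}\ell_e|\kappa_e(s)|\le(1+\varepsilon)\ell_s \tag{3.4}$$
*and with the following property. If a finite sum $\sum_sq_sb_s$ is supported on $P$, then the forces $q'_e=\sum_s\kappa_e(s)q_s$ satisfy $\sum_eq'_eb_e=\sum_sq_sb_s$. In particular, for all supports and loads,*
$$V^*\le V_G\le(1+\varepsilon)V^*.$$

*Proof.* By Lemma 2 and (2.3), the linear functional $u\mapsto\langle b_s,\mathcal Eu\rangle$ is bounded by $(1+\varepsilon)\ell_s\|u\|_G$. By the Hahn–Banach theorem it can be written as $\sum_e\kappa_e(s)\langle b_e,u\rangle$ with coefficients satisfying (3.4).

Suppose that $b=\sum_sq_sb_s$ is supported on $P$. Then for every $u$,
$$\Big\langle\sum_eq'_eb_e,\,u\Big\rangle=\langle b,\mathcal Eu\rangle=\langle b,u\rangle .$$
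This proves the identity. Apply it to each load case in (2.1). The triangle inequality for $c$ and (3.4) then give the bound on $V_G$. ∎

The coefficients do not depend on the load, so whole designs can be transferred. A *design* assigns cross sections $\sigma_s>0$ to finitely many bars. Its volume is $\sum\ell_s\sigma_s$. Its compliance under a load is the minimum of $\sum\ell_sq_s^2/\sigma_s$ over forces that carry the load.

**Corollary 1.** *For every design in $\mathbb R^d$ there is a design on $G$, of at most $(1+\varepsilon)^2$ times the volume, that does the following for every $S\subset P$ and every load on $P$. Its compliance is no larger, and if the first design can carry the load with $|q_s|\le\sigma_s$, then it can carry the load under the same stress bound.*

*Proof.* Take $\sigma'_e=(1+\varepsilon)\sum_s|\kappa_e(s)|\sigma_s$. The claims on volume and stress are immediate. By the Cauchy–Schwarz inequality,
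$$(q'_e)^2/\sigma'_e\le(1+\varepsilon)^{-1}\sum_s|\kappa_e(s)|\,q_s^2/\sigma_s .$$
Multiply by $\ell_e$, sum over $e$, and use (3.4). ∎

**Remark 1.** In particular, worst-case compliance over any family of loads on $P$, as in robust design [3], can be optimized on $G$ with relative loss $O(\varepsilon)$ against all designs in $\mathbb R^d$.

## 4. Equilibrium as a Lipschitz functional constraint

We need a measure of violation of (2.1) that is cheap to evaluate and that estimates the volume needed to repair the violation.

Let $T$ be the least integer such that all nodes of $G$ lie in $[-h_T,h_T]^d$. Then $T=O(\Lambda)$. For a load $b$ define the load $R_jb$ on $h_j\mathbb Z^d$, and the seminorm $W$, by
$$(R_jb)(z)=\sum_x\varphi_{j,z}(x)\,b(x),\qquad W(b)=\sum_{j=0}^Th_j\|R_jb\|_1 ,$$
where $\|\cdot\|_1$ sums the absolute values of all coordinates.

The hat functions reproduce affine maps, so $R_j$ preserves the resultant and the moment. They also satisfy
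$$\varphi_{j+1,z'}=\sum_{z\in h_j\mathbb Z^d}\varphi_{j+1,z'}(z)\,\varphi_{j,z}, \tag{4.1}$$
so $R_{j+1}R_j=R_{j+1}$. If $b$ is supported on the nodes, then $R_0b=b$ and each $R_jb$ has $O(m)$ nonzero entries. After the sparsity patterns have been found by sorting, all the $R_jb$ can be computed in time $O(m\Lambda)$.

**Lemma 3.** *(a) For all $a,x,y$ we have $W(a(\delta_x-\delta_y))\le CT|a|\,|x-y|$. In particular, $W(b_e)\le CT\ell_e$.*

*(b) For a balanced load $b$ supported on the nodes, one can compute in time $O(m\Lambda)$ forces on $O(m)$ bars such that $\sum_sq_sb_s=b$ and $\sum_s\ell_s|q_s|\le C_2W(b)$, where $C_2$ is a constant.*

*Proof.* (a) Each $\varphi_{j,z}$ is $C/h_j$-Lipschitz, and at most $2^{d+1}$ of them are nonzero at $x$ or $y$. So each level contributes $O(|a||x-y|)$.

(b) Consider a cubic grid of $3^d$ points with spacing $h$, and join all pairs of its points. By Lemma 1 with $\beta=0$, a field that stretches none of these bars is rigid. Hence every balanced load $b'$ on the grid is a combination of the loads of these bars. A fixed matrix gives the forces, and their volume is at most $Ch\|b'\|_1$.

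Now write
$$b=R_Tb+\sum_{j<T}\sum_z\big(a_{j,z}\delta_z-R_{j+1}(a_{j,z}\delta_z)\big),\qquad a_{j,z}=(R_jb)(z).$$
The load $R_Tb$ is balanced and lies on such a grid with spacing $h_T$. Each term of the double sum is balanced and lies on such a grid with spacing $h_j$, namely in a cell of level $j+1$ containing $z$. Treating all the terms separately gives volume $O(W(b))$.

It remains to count bars. The term indexed by $(j,z)$ vanishes if $z\in h_{j+1}\mathbb Z^d$. Forces at nodes of levels above $j$ lie on that lattice and are not moved by $R_j$. So a nonzero term has $z$ within $\sqrt d\,h_j$ of a node of level at most $j$, and hence within $4r_j$ of $P$. There are $O(nK^{2d})$ such points for each $j$. ∎

The bars used in part (b) need not belong to $G$. This is harmless, because (2.2) allows all bars.

Next we choose the reactions at the supports by a linear rule.

**Lemma 4.** *There is a linear operator $H$ on loads supported on the nodes with the following properties.*

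1. *The load $Hb-b$ is supported on $S$. If $b$ is supported on $S$, then $Hb=0$.*
2. *For every $e\in G$, the load $Hb_e$ is balanced and $W(Hb_e)\le CT^2\ell_e$.*
3. *After preprocessing in time $O(m\Lambda^2)$, both $H$ and $H^T$ can be applied in time $O(m\Lambda)$.*

*Proof.* If $S$ is empty, take the identity. Suppose that $S$ is not empty.

**1) Forces.** For $j<T$, call $z\in h_j\mathbb Z^d$ *free at level $j$* if $\varphi_{j,z}$ vanishes on $S$. No point is free at level $T$. For each non-free $z$ in $[-h_T,h_T]^d$, choose a support $p(j,z)$ at distance $O(h_j)$ from $z$. At level $0$ the non-free points are exactly the supports.

Let $b^{(j)}$ be the part of $R_jb$ at the free points of level $j$. The coefficients in (4.1) are nonnegative. So if $z'$ is free at level $j+1$, then every $z$ that occurs in (4.1) with a positive coefficient is free at level $j$. It follows that
$$R_{j+1}b^{(j)}=b^{(j+1)}+a^{(j+1)},$$
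where $a^{(j+1)}$ is supported on the non-free points of level $j+1$.

Let $\tilde a^{(j)}$ be obtained from $a^{(j)}$ by moving the force at each $z$ to $p(j,z)$. Put $\Pi b=b|_S+\sum_{j=1}^T\tilde a^{(j)}$. This load is supported on $S$, and $\Pi b=b$ if $b$ is supported on $S$. Since $b^{(T)}=0$, telescoping gives
$$b-\Pi b=\sum_{j<T}\Big[\big(b^{(j)}-R_{j+1}b^{(j)}\big)+\big(a^{(j+1)}-\tilde a^{(j+1)}\big)\Big].$$
The $j$-th bracket is a sum of dipoles $a(\delta_x-\delta_y)$ with $|x-y|=O(h_j)$ and total force $O(\|b^{(j)}\|_1)$. Thus $b-\Pi b$ has zero resultant, and Lemma 3(a) gives $W(b-\Pi b)\le CT\,W(b)$. In particular,
$$W(b_e-\Pi b_e)+W(\Pi b_e)\le CT^2\ell_e\qquad(e\in G). \tag{4.2}$$

**2) Moments.** Put
$$X_e=\mu(b_e-\Pi b_e)/\ell_e=-\mu(\Pi b_e)/\ell_e .$$
These matrices span a space $\mathcal X$ of dimension at most $d(d-1)/2$. Choose a basis $X_{e_1},X_{e_2},\dots$ greedily, each time taking the $X_e$ farthest from the span of those already chosen.

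Every $X_e$ then has coordinates $O(1)$ in this basis, so the basis is an approximate barycentric spanner in the sense of [19]. Indeed, in the Gram–Schmidt orthogonalization of the basis, without normalization, all coordinates of all the $X_e$ are at most $1$ in modulus. The change of basis is unit triangular, of bounded size and with entries at most $1$ in modulus, so its inverse is bounded.

Define a linear map $\Gamma$ by $\Gamma X_{e_l}=-\Pi b_{e_l}/\ell_{e_l}$, and by $\Gamma=0$ on $\mathcal X^\perp$. For $X\in\mathcal X$, the load $\Gamma X$ is supported on $S$, has zero resultant, and has moment $X$. By (4.2), $W(\Gamma X_e)\le CT^2$ for every $e$. Set
$$Hb=(b-\Pi b)-\Gamma\mu(b-\Pi b).$$
Properties 1 and 2 follow.

**3) Cost.** The operator $\Pi$ is computed by $O(T)$ sparse matrix products with $O(m)$ entries each, and so is its transpose. The map $\Gamma$ has bounded rank. All the $X_e$ are obtained by applying $\Pi^T$ to $O(1)$ rigid motions. Sorting the sparsity patterns takes time $O(m\Lambda^2)$, because $n\le(\Phi+1)^d$ implies $\ln m=O(\Lambda)$. ∎

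Use the variables $y_e=\ell_eq_e\in\mathbb R^k$ for $e\in G$, and put $By^i=\sum_ey_e^ib_e/\ell_e$. Define the convex functions
$$f(y)=\sum_{e\in G}c(y_e),\qquad g(y)=\sum_{i=1}^kW\big(H(F^i-By^i)\big),\qquad\Psi=f+C_2g. \tag{4.3}$$
With respect to $\|\cdot\|_1$, the function $f$ is $1$-Lipschitz. By Lemma 4, the function $g$ is Lipschitz with constant $M_g=CT^2$. Values and subgradients of both are computable in time $O(m\Lambda)$.

**Corollary 2.** *The loads can be carried if and only if every $HF^i$ is balanced. In that case:*

1. *There is $y_*$ with $f(y_*)=V_G$, $g(y_*)=0$ and $\|y_*\|_1\le kV_G$.*
2. *From any $y$ one can compute, in time $O(m\Lambda)$, a truss with $O(m)$ bars that carries the loads and has volume at most $\Psi(y)$. In particular, $\Psi\ge V^*$.*

*Proof.* If the $HF^i$ are balanced, Lemma 3(b) and property 1 of $H$ give a truss that carries the loads.

Conversely, suppose that the loads can be carried. By Theorem 1 they can be carried on $G$; let $y_*$ be optimal there. Then $F^i-By_*^i$ is supported on $S$, so $HF^i=HBy_*^i$. This load is balanced, and $g(y_*)=0$. The bound on $\|y_*\|_1$ follows from $c\ge|\cdot|_\infty$.

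For any $y$, the load $H(F^i-By^i)$ is therefore balanced. Apply Lemma 3(b) to it, and add the resulting forces to the forces $y_e^i/\ell_e$. The total load is $By^i+H(F^i-By^i)$, which differs from $F^i$ only on $S$. Since $c\le|\cdot|_1$, the volume is at most $f(y)+C_2g(y)$. ∎

## 5. Mirror descent with restarts and an estimate of its rate

We apply the switching scheme of [6, Algorithm 2] to the problem $f\to\min$, $g\le0$. We use the entropy prox-function, and replace the norm of the subgradient of the objective by its upper bound.

Given $U>0$, let $x=(x^+,x^-)$ range over the unit simplex in $\mathbb R^{2k|G|}$. The points $y(x)=2kU(x^+-x^-)$ fill the $\ell_1$ ball of radius $2kU$. The functions
$$\hat f(x)=\frac{f(y(x))}{2kU},\qquad\hat g(x)=\frac{g(y(x))}{2kUM_g}$$
have subgradients of $\ell_\infty$ norm at most $1$.

**Algorithm 1** (switching mirror descent). *Input:* $\varepsilon$, $U$.

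1. Put $\delta=\varepsilon/\big(2k(1+C_2M_g)\big)$ and $N=\lfloor2\delta^{-2}\ln(2k|G|)\rfloor+1$. Let $x^0$ be the center of the simplex.
2. For $t=0,\dots,N-1$:
   - if $\hat g(x^t)\le\delta$, take $\xi^t\in\partial\hat f(x^t)$ (a productive step);
   - otherwise take $\xi^t\in\partial\hat g(x^t)$ (a non-productive step);
   - let $x^{t+1}$ be the point of the simplex with coordinates proportional to $x_l^t\exp(-\delta\xi_l^t)$.
3. Output $\bar y=y(x^t)$ for the productive $t$ with the least $\hat f(x^t)$.

**Lemma 5.** *If $U\ge V^*$, then there is a productive step, and $\Psi(\bar y)\le V_G+\varepsilon U$.*

*Proof.* By Theorem 1 and Corollary 2, $\|y_*\|_1\le2kU$. So $y_*=y(x_*)$ for some $x_*$ in the simplex. The standard mirror descent inequality [6, Lemma 1], summed over the steps, gives
$$\sum_{t<N}\langle\xi^t,x^t-x_*\rangle\le\frac{\ln(2k|G|)}{\delta}+\frac{N\delta}2<N\delta .$$
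Hence some summand is less than $\delta$. At a non-productive step the summand is at least $\hat g(x^t)-\hat g(x_*)>\delta$. So this step is productive, and $\hat f(x^t)<\hat f(x_*)+\delta$.

Thus $f(\bar y)\le V_G+2kU\delta$ and $g(\bar y)\le2kUM_g\delta$. The claim follows from the choice of $\delta$. ∎

The scale $V^*$ is unknown, and restarts are used to find it.

**Algorithm 2** (restarted method). *Input:* $P$, $S$, $F^1,\dots,F^k$, and $\varepsilon\le1/2$.

1. Construct $G$ and $H$. If some $HF^i$ is not balanced, report that the loads cannot be carried.
2. Put $y^0=0$. If $\Psi(y^0)=0$, output the empty truss.
3. Put $\hat p=1+\lceil\log_2(2+kC_2M_g)\rceil$. For $p=0,\dots,\hat p-1$, let $y^{p+1}$ be the output of Algorithm 1 with $U=\Psi(y^p)$.
4. Output the truss that Corollary 2 constructs from $y^{\hat p}$.

**Theorem 2.** *Let $0<\varepsilon<1$. Algorithm 2, run with accuracy $\varepsilon/6$, decides whether the loads can be carried. If they can, it returns a truss with $O(n\varepsilon^{-5d/2}\Lambda)$ bars that satisfies (2.1) exactly and has volume at most $(1+\varepsilon)V^*$. It performs $O(\varepsilon^{-2}\Lambda^6)$ mirror descent iterations, and its running time is*
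$$O\big(n\,\varepsilon^{-5d/2-2}\Lambda^8\big).$$

*Proof.* Corollary 2 justifies steps 1 and 2. Write $\varepsilon'=\varepsilon/6$ and $U_p=\Psi(y^p)$. By the same corollary, $U_p\ge V^*$ and
$$U_0=C_2\big(g(0)-g(y_*)\big)\le kC_2M_gV_G .$$
If $U_0>0$, this implies $V^*>0$, so all the $U_p$ are positive. Lemma 5 gives $U_{p+1}\le V_G+\varepsilon'U_p$. Therefore
$$U_{\hat p}\le\frac{V_G}{1-\varepsilon'}+\varepsilon'\,2^{1-\hat p}U_0\le(1+3\varepsilon')V_G\le(1+3\varepsilon')(1+\varepsilon')V^*\le(1+\varepsilon)V^*.$$

Each run of Algorithm 1 has $O(\varepsilon^{-2}M_g^2\ln m)=O(\varepsilon^{-2}\Lambda^5)$ iterations. There are $\hat p=O(\Lambda)$ runs, and each iteration costs $O(m\Lambda)$. This dominates the preprocessing and the final step. ∎

The construction also works in a bounded design domain, with terminals allowed on its boundary.

**Theorem 3.** *Let $\Phi$ be a power of two, and require all bars in (2.2) to lie in $\mathcal Q=[0,\Phi]^d$. Then Theorems 1 and 2 remain true, with $\varepsilon$ replaced by $\varepsilon/\Lambda$ in the bounds on size and time.*

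*Proof.* Take $K$ of order $C_0\Lambda/\varepsilon$. Let $J$ be the least integer with $r_J\ge\sqrt d\,\Phi$, and keep only the nodes in $\mathcal Q$. Then $\mathcal Q$ is a union of cells at every level, and the nodes of level $J$ cover all of it. We first prove Lemma 2 with $\mathcal Q$ in place of $\mathbb R^d$.

Subtract from $u$ the rigid motion that Lemma 1 assigns to $u_J$ on $\mathcal Q$, and add it back at the end. In step 1, choose the cube $Q\subset\mathcal Q$, of side $O(\rho_j)$, so that it contains all points of $\mathcal Q$ within $40\sqrt d\,\rho_j$ of $x$.

The linear part of the rigid motion $A$ of this cube is $O(\Lambda)$. To see this, pass from $Q$ to the corresponding cubes of levels $j+1,\dots,J$, and then to $\mathcal Q$ by repeatedly doubling the side. This chain has $O(\Lambda)$ cubes. Two consecutive cubes have comparable sides. Their rigid motions both approximate $u$, within a constant times that side, at the vertices of a common cube of comparable size. So their linear parts differ by $O(1)$. The last motion is zero.

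Let $x_c$ be the center of $\mathcal Q$. Replace $v_j(x)$ by
$$v_j\big(x+20\rho_j(x_c-x)/\Phi\big).$$
The new argument is at distance at least $10\rho_j$ from the boundary and at most $10\sqrt d\,\rho_j$ from $x$, so steps 1 and 2 apply to it. The substitution multiplies the strain by a number in $[0,1]$, and it changes $A(x)$ by $O(\Lambda\rho_j)$. Thus (3.3) is preserved, and (3.2) holds with an extra factor $\Lambda$. Step 3 gives strain at most $1+C\Lambda/K\le1+\varepsilon$ on $\mathcal Q$. Step 4 is not needed.

The proof of Theorem 1 now applies to all bars in $\mathcal Q$. In Section 4, choose $T$ with $h_T=\Phi$. All grids used there then lie in $\mathcal Q$, and the top grid consists of the vertices of $\mathcal Q$. Lemma 1 applies to this grid too. The remaining arguments are unchanged. ∎

## 6. An example: on the optimality of the estimates

The following bound concerns the size of the answer, so it holds for every algorithm that lists the bars. The rotation estimate in its proof underlies Michell's logarithmic spiral trusses [1]. Finite approximations of particular Michell trusses were studied by Prager [20].

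**Theorem 4.** *Let $k=1$, let $n$ be a multiple of $4$, and let $\Phi\ge16n^2$. There is a balanced load on $n$ terminals in $\{0,\dots,\Phi\}^d$, without supports, such that for every $\varepsilon\in(0,1)$ every truss that carries it with volume at most $(1+\varepsilon)V^*$ has at least*
$$\frac{c_0\,n\ln\Phi}{\sqrt{\varepsilon+1/\ln\Phi}}$$
*bars. Here $c_0>0$ depends only on $d$.*

*Proof.* Put $L=\lfloor\Phi/n\rfloor\ge2\sqrt\Phi$ and $p_i=iL\mathbf e_1$ for $0\le i<n/2$. Apply alternating couples,
$$F=\sum_i(-1)^i\,\mathbf e_2\,(\delta_{p_i+\mathbf e_1}-\delta_{p_i}).$$
Put $\mathcal L=\frac n2\ln(L/2)$, so that $\mathcal L\ge\frac n4\ln\Phi$.

**1) An upper bound on $V^*$.** Let $v$ be a smooth field with $|Dv|\le1$. Use polar coordinates $(r,\vartheta)$ about $p_i$ in the plane spanned by $\mathbf e_1,\mathbf e_2$. Let $\omega_i(r)$ be the mean of $v_\vartheta/r$ over the circle of radius $r$. We have
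$$2(Dv)_{r\vartheta}=\partial_rv_\vartheta-\frac{v_\vartheta}r+\frac{\partial_\vartheta v_r}r ,$$
and the last term has mean zero. Hence $|\omega_i'(r)|\le2/r$.

For a rigid motion, $\omega_i(r)$ and $v_2(p_i+\mathbf e_1)-v_2(p_i)$ both equal its angular velocity in this plane. Lemma 1, applied on cubes of sides $O(1)$ and $O(L)$, therefore gives
$$|v_2(p_i+\mathbf e_1)-v_2(p_i)-\omega_i(1)|\le C,\qquad|\omega_i(L/2)-\omega_{i+1}(L/2)|\le C .$$
Grouping the couples in adjacent pairs, we obtain $\langle F,v\rangle\le2\mathcal L+Cn$. By mollification, the same holds for Lipschitz $v$.

Construct $G$ with accuracy $\varepsilon'$. Linear programming duality and Lemma 2 give
$$V^*\le V_G=\max_{\|u\|_G\le1}\langle F,u\rangle\le(1+\varepsilon')(2\mathcal L+Cn).$$
Letting $\varepsilon'\to0$, we get
$$V^*\le2\mathcal L+Cn. \tag{6.1}$$

**2) A lower bound for a finite truss.** Consider any truss that carries $F$, and call the endpoints of its bars joints. For each $i$, divide the region $1<|x-p_i|<L/2$ into open shells by the spheres about $p_i$ that pass through joints. All these shells are disjoint. Let $\nu$ be their total number. The $n$ terminals are joints and lie outside these regions, so the truss has at least $\nu$ joints and at least $\nu/2$ bars.

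Fix a shell $\rho<|x-p_i|<\rho'$. Test equilibrium against the field that is the unit rotation about $p_i$ in the plane of $\mathbf e_1,\mathbf e_2$ on the closed ball of radius $\rho$, and is zero outside it. Only bars with exactly one endpoint in this ball contribute. If $\alpha_s\le\rho$ is the distance from $p_i$ to the line of such a bar, we get
$$\sum_s\alpha_s|q_s|\ge1 .$$

Each of these bars crosses the entire shell. Its length inside the shell is at least
$$\sqrt{\rho'^2-\alpha_s^2}-\sqrt{\rho^2-\alpha_s^2}=\frac{\rho'^2-\rho^2}{\sqrt{\rho'^2-\alpha_s^2}+\sqrt{\rho^2-\alpha_s^2}}\ge\alpha_s\,\frac{\rho'^2-\rho^2}{\rho\rho'} .$$
The last step uses the Cauchy–Schwarz inequality in the form $\alpha_s\sqrt{\rho'^2-\alpha_s^2}+\alpha_s\sqrt{\rho^2-\alpha_s^2}\le\rho\rho'$. So the shell contains volume at least $2\sinh\ln(\rho'/\rho)$.

The numbers $\ln(\rho'/\rho)$ sum to $\mathcal L$. By convexity, the total volume is at least
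$$2\nu\sinh(\mathcal L/\nu)\ge2\mathcal L\Big(1+\frac{\mathcal L^2}{6\nu^2}\Big).$$
If the volume is at most $(1+\varepsilon)V^*$, comparison with (6.1) gives $\mathcal L^2/(6\nu^2)\le\varepsilon+C/\ln\Phi$. This proves the theorem. ∎

**Remark 2.** For fixed $\varepsilon$ and $\Phi\ge16n^2$, Theorems 1, 2 and 4 show that $\Theta(n\ln\Phi)$ bars are necessary and sufficient in the worst case. For $\ln\Phi\ge1/\varepsilon$, the factor depending on $\varepsilon$ lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-5d/2}$, up to logarithms. Its exact order remains open.

**Remark 3.** The exponents and constants above have not been optimized, and no claim is made about practical performance. General design domains, self-weight and buckling are not treated.

## References

1. A. G. M. Michell. The limits of economy of material in frame-structures. *Philosophical Magazine* 8 (1904), 589–597.
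2. W. Dorn, R. Gomory, H. Greenberg. Automatic design of optimal structures. *Journal de Mécanique* 3 (1964), 25–52.
3. A. Ben-Tal, A. Nemirovski. Robust truss topology design via semidefinite programming. *SIAM J. Optim.* 7 (1997), 991–1016.
4. M. Gilbert, A. Tyas. Layout optimization of large-scale pin-jointed frames. *Engineering Computations* 20 (2003), 1044–1064.
5. Yu. Nesterov, S. Shpirko. Primal-dual subgradient method for huge-scale linear conic problems. *SIAM J. Optim.* 24 (2014), 1444–1457.
6. F. S. Stonyakin, M. S. Alkousa, A. A. Titov. On some adaptive mirror descent algorithms for convex and strongly convex optimization problems with functional constraints (in Russian). arXiv preprint, December 2018.
7. B. T. Polyak. A general method of solving extremum problems. *Soviet Math. Dokl.* 8 (1967), 593–597.
8. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
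9. A. Bayandina, P. Dvurechensky, A. Gasnikov, F. Stonyakin, A. Titov. Mirror descent and convex optimization problems with non-smooth inequality constraints. In *Large-Scale and Distributed Optimization*, Springer, 2018.
10. G. Bouchitté, W. Gangbo, P. Seppecher. Michell trusses and lines of principal action. *Math. Models Methods Appl. Sci.* 18 (2008), 1571–1603.
11. H. Olbermann. Michell truss type theories as a Γ-limit of optimal design in linear elasticity. arXiv:1909.05791.
12. S. I. Daitch, D. A. Spielman. Support-graph preconditioners for 2-dimensional trusses. arXiv:cs/0703119.
13. R. Kyng, P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.
14. J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017.
15. A. B. Khesin, A. Nikolov, D. Paramonov. Preconditioning for the geometric transportation problem. *SoCG*, 2019.
16. K. Fox, J. Lu. A near-linear time approximation scheme for geometric transportation with arbitrary supplies and spread. *SoCG*, 2020.
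17. P. Indyk, N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
18. J. H. Bramble, J. E. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55 (1990), 1–22.
19. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
20. W. Prager. Nearly optimal design of trusses. *Computers & Structures* 8 (1978), 451–454.
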